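# Learning Graphs from Designed Linear Measurements: Exponential Trade-offs between Noise and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a weighted graph on $n$ nodes from $\mathbf A=\mathbf B\mathbf Y+\mathbf Z$. Here $\mathbf Y$ is the symmetric graph matrix and $\mathbf B$ is a non-adaptive, power-constrained $m\times n$ design. Edges appear independently with probability $p$, where $(\ln n)^8/n\le p\le n^{-\alpha}$, and have unknown weights with magnitudes in a fixed interval $[\beta,1]$. The noise is Gaussian with standard deviation $p^\gamma$. We prove that on Erdős–Rényi graphs every design needs $m\ge(1-o(1))\frac{np}{2}(1-e^{-\gamma})^{-1}$, which exceeds both the Fano bound and the dimension count. We then construct designs with polynomial-time decoders that match this bound at both ends of the noise range. As $\gamma\to\infty$, the optimal relative excess over $np/2$ is $e^{-\gamma+O(\sqrt\gamma)}$. As $\gamma\to0$, the sample complexity is asymptotic to $np/(2\gamma)$. For $\gamma>2\ln2$, the designs use fewer measurements than a column of $\mathbf Y$ has non-zeros. For a bipartite model with high-degree nodes, our converse is exact for every $\gamma$.

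## 1 Introduction

### 1.1 Background

Simultaneous voltage and current readings in an electrical network are linked by a symmetric matrix whose off-diagonal support is the network. Li, Werner and Low [1] abstracted this as

$$\mathbf A=\mathbf B\,\mathbf Y(G)+\mathbf Z. \tag{1}$$

They asked how few rows $\mathbf B$ can have, and whether an algorithm attains the minimum. Their converse rests on Fano's inequality. Their recovery scheme decodes the sparse columns separately and then uses symmetry to complete the matrix. For Erdős–Rényi graphs and Gaussian IID $\mathbf B$, they guarantee recovery from $O(np\log(1/p))$ measurements when the noise level is $o(n^{-5/2})$.

We ask how far both sides can be improved when $\mathbf B$ may be designed. The graph has about $n^2p/2$ unknown weights and each measurement gives $n$ equations, so a dimension count suggests $m\ge np/2$. At noise level $p^\gamma$, Fano's inequality gives $m\gtrsim np/(2\gamma)$. Two questions arise.

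- *Necessary conditions.* How do the cost of the weights and the cost of the topology combine?
- *Sufficient conditions.* Can an efficient algorithm approach $np/2$, although no column is then determined by its own measurements, even if its support is known?

### 1.2 Related Work

**1.2.1 Graph learning and system identification.** Dasarathy et al. [2] recover sparse matrices from two-sided sketches. For a known sparsity pattern and exact matrix-vector products, Musco and Ramesh [3] determine the query complexity within a factor of two. Rin et al. [4] relate the identifiability of admittances to the rank of a rigidity matrix. Peled [5] computes the asymptotic rigidity rank of sparse random graphs in fixed dimension by a local analysis and ties it to orientability. Our Lemma 2 has a similar theme, but bounds a smallest singular value.

**1.2.2 Compressed sensing.** Channel-capacity converses for support recovery appear in [6, 7]. Reeves and Gastpar [8] strengthen such bounds for IID matrices by accounting for the entropy of the unknown amplitudes.

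The closest construction to ours is that of Fletcher, Rangan and Goyal [9]. They combine an exponential power profile with sequential projections, and locate an $s$-sparse vector from $s+O(s\log n/\log(1+\mathrm{SNR}))$ measurements. We borrow both ideas. The relative excess in their bound is inversely proportional to $\log\mathrm{SNR}$, whereas ours decays exponentially in $\gamma$. We also use hashing into geometrically shrinking tables, as in [10].

### 1.3 Our Contributions

The following results hold under the assumptions of Section 2.

1. *A converse for all non-adaptive designs.* With $k$ expected edges, the probability of error is at least $1-(1-e^{-\gamma})mn/k-o(1)$ (Theorem 3.1).
2. *A polynomial-time scheme that uses symmetry throughout.* The two endpoints of an edge share the equations for its weight, and each learns half of its address (Theorem 3.2).
3. *Sample complexity.* For Erdős–Rényi graphs we determine the exponent of the excess over $np/2$ as $\gamma\to\infty$, and the leading constant as $\gamma\to0$ (Corollary 4.1). At the noise level assumed in [1], $0.71\,np$ designed measurements suffice. The converse is exact on a bipartite model (Corollary 4.2).

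The exact Erdős–Rényi constant at a fixed $\gamma$ remains open. The degree of our polynomial running time depends on the fixed parameters and is large.

### 1.4 Outline of the Paper

Section 2 sets up the model, Section 3 gives the necessary and the sufficient conditions, and Section 4 evaluates them. The theorems and lemmas are proved in the appendices.

## 2 Model and Definitions

### 2.1 Notation

Fix $\alpha,\beta\in(0,1)$ and $\gamma>0$. Throughout,

$$(\ln n)^8/n\le p\le n^{-\alpha},\qquad \sigma=p^\gamma,\qquad \Lambda=\ln(1/p).$$

Asymptotics refer to $n\to\infty$, and implied constants may depend on all fixed parameters. Limits in $\gamma$ are taken afterwards. We write $\tilde O(1)$ for $(\ln n)^{O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Entropies, discrete or differential, are denoted by $\mathbb H$ and measured in nats. The vector $Y_{\mathcal C,i}$ is column $i$ of $\mathbf Y$ restricted to the rows in $\mathcal C$.

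### 2.2 Graphical Model

Let $\mathcal P$ be a set of at least $n^2/\ln^2n$ pairs of nodes. Each pair in $\mathcal P$ is an edge of $G$ independently with probability $p$. Put $k=p|\mathcal P|$. Taking all pairs gives the Erdős–Rényi distribution $\mathcal G_{\rm ER}(n,p)$, for which $k/n\sim np/2$.

**Definition 2.1 (Graph matrices).** $\mathsf Y(G)$ is the set of real symmetric matrices with $\beta\le|Y_{ij}|\le1$ on edges, zeros on non-edges, and arbitrary diagonal.

### 2.3 Linear System of Measurements

We observe (1), where $\mathbf Z$ has IID $\mathcal N(0,\sigma^2)$ entries. A *design* is a possibly random matrix $\mathbf B\in\mathbb R^{m\times n}$ with $\|\mathbf B\|_{\rm F}^2\le n$. It is known to the decoder and independent of $(G,\mathbf Y,\mathbf Z)$. The constraint matches the average power used in the noisy achievability result of [1]. Running times count real arithmetic operations.

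### 2.4 Probability of Error as the Recovery Metric

The probability of error for topology identification is

$$\varepsilon_{\rm T}=\mathbb E_G\sup_{\mathbf Y\in\mathsf Y(G)}\mathbb P_{\mathbf B,\mathbf Z}(\hat G\ne G).$$

**Definition 2.2.** A number $\lambda$ is *achievable* if some designs with $m\le(\lambda+o(1))k/n$, together with some decoders, give $\varepsilon_{\rm T}\to0$. The infimum of the achievable numbers is $\lambda^*$.

## 3 Fundamental Trade-offs

### 3.1 Necessary Conditions

**Theorem 3.1 (Converse).** *In the model of Section 2, every design and decoder satisfy*

$$\varepsilon_{\rm T}\ge1-(1-e^{-\gamma})\frac{mn}{k}-o(1).$$

*In particular, $\lambda^*\ge1/(1-e^{-\gamma})$.*

**Remark 1.** Evaluating the converse of [1] with the Gaussian maximum-entropy bound gives this inequality with $\gamma$ in place of $1-e^{-\gamma}$. The improvement comes from the unknown weights. Each strongly measured edge uses up one dimension, which is then unavailable for locating weaker edges. Appendix B applies Fano's inequality at every step of a greedy ordering of the edges and sums the resulting bounds.

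### 3.2 Sufficient Conditions

In this subsection $G\sim\mathcal G_{\rm ER}(n,p)$. Fix $\lambda>0$, $\zeta\in(0,1)$, an integer $L\ge1$, and positive numbers $f_0,\dots,f_{L-1}$ with sum one. Set $f_a=0$ for other integers $a$, and put

$$g=\frac{\gamma}{2L-1},\qquad \xi=\frac{\zeta}{100},\qquad M=\Big\lfloor\frac{np}{\ln^6n}\Big\rfloor,\qquad t=\frac{np}{M}\sim\ln^6n .$$

Split the nodes into $M$ nearly equal *blocks*. Split each block into *cells* of *levels* $0,\dots,L-1$, in proportions $f_0,\dots,f_{L-1}$. Let $\ell(i)$ be the level of node $i$, and give the entry $(i,j)$ the level $\ell(i)+\ell(j)$. W.o.p., every node has $(1+o(1))f_at$ neighbors in every cell of level $a$.

*1) The design.* Its first ingredient locates the edges between two cells by using both endpoints.

**Lemma 1 (Locators).** *There is a constant $C_\zeta$, depending only on $\zeta$, with the following property. Each cell $\mathcal C$, of level $a$, can be given an independent random matrix $\Phi_{\mathcal C}$ with $|\mathcal C|$ columns and at most $c_at/2$ rows, where*

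$$c_a=f_a\Big(\frac{1+\zeta}{g}+C_\zeta\Big),$$

*so that the following hold.*

*(i) Any fixed set of at most $2f_at$ columns has all singular values in $[1-\xi,1+\xi]$ w.o.p.*

*(ii) Let $G$ and $\mathbf Y'\in\mathsf Y(G)$ be independent of these matrices. With probability $1-o(1)$, for all cells $\mathcal C,\mathcal C'$, a polynomial-time decoder finds every entry of $\mathbf Y'$ in $\mathcal C\times\mathcal C'$ within $n^{-\Omega(1)}$ from the vectors*

$$\Phi_{\mathcal C}Y'_{\mathcal C,i}\quad(i\in\mathcal C'),\qquad \Phi_{\mathcal C'}Y'_{\mathcal C',j}\quad(j\in\mathcal C).$$

*This holds under arbitrary entrywise perturbations with a known bound $\tilde O(1)p^g$.*

Give each block $\mathcal W$ its own $r=\lfloor\lambda t/2\rfloor$ rows, so that $m\le\lambda np/2$. Let $\mathbf B^\circ$ be block diagonal, with blocks

$$\mathbf B^\circ_{\mathcal W}=\big[\,\mathbf O_{\mathcal C}\Phi_{\mathcal C}\,\big]_{\mathcal C\subseteq\mathcal W}.$$

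Here the $\mathbf O_{\mathcal C}$ are independent standard Gaussian matrices with $r$ rows. Let $\mathbf D$ be diagonal with $D_{jj}=\chi_jp^{g\ell(j)}$, where the $\chi_j$ are independent uniform signs. The design is $\mathbf B=\mathbf B^\circ\mathbf D/\ln^4n$.

W.o.p. all columns of $\mathbf B^\circ$ have norm $O(\ln^3n)$, so the power constraint holds. If it fails, we use $\mathbf B=0$. With $\tilde{\mathbf Y}=\mathbf D\mathbf Y\mathbf D$, the decoder knows

$$\tilde{\mathbf A}:=(\ln^4n)\mathbf A\mathbf D=\mathbf B^\circ\tilde{\mathbf Y}+(\ln^4n)\mathbf Z\mathbf D. \tag{2}$$

*2) The recovery scheme.* There are stages $\tau=0,\dots,2L-2$. At the start of stage $\tau$, the edges of level less than $\tau$ are known. For a node $i$, the *current cell* in a block is the cell of level $\tau-\ell(i)$, if there is one.

*Step (a): Separating the current level.* Introduce two kinds of unknowns:

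- a symmetric matrix $\mathbf X$, supported on the known edges and on the diagonal entries of level other than $\tau$;
- a free vector $z_{i,\mathcal C}$ for each node $i$ and each of its current cells $\mathcal C$.

Fit $\tilde{\mathbf A}$ by least squares with the linear map

$$T_\tau(\mathbf X,z)=\big(\mathbf B^\circ_{\mathcal W}X_{\mathcal W,i}+\mathbf O_{\mathcal C}z_{i,\mathcal C}\big)_{i,\mathcal W}.$$

Here $\mathcal C$ is the current cell of $i$ in $\mathcal W$, and the second term is absent if there is none.

*Step (b): Matching endpoints.* For every two cells whose levels sum to $\tau$, pass the vectors $p^{-g\tau}z_{i,\mathcal C}$ to the decoder of Lemma 1.

*Step (c): Updating the topology.* Declare as edges the off-diagonal entries with estimated magnitude at least $\beta/2$.

*3) Analysis of the scheme.* At each stage, a node must supply equations for its free vectors and for a share of its known edges.

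**Definition 3.1 (Feasibility).** The parameters are *feasible* if for each stage $\tau$ there are shares $\phi_\tau(b,a)\in[0,1]$, with $\phi_\tau(b,a)+\phi_\tau(a,b)=1$, such that every level $b$ satisfies

$$2\sum_{a<\tau-b}f_a\,\phi_\tau(b,a)+c_{\tau-b}\le\lambda-\zeta. \tag{3}$$

**Lemma 2 (Stability).** *For feasible parameters, w.o.p. every map $T_\tau$, formed with the true edges, has smallest singular value at least $1/\tilde O(1)$.*

**Theorem 3.2 (Achievability).** *Let $G\sim\mathcal G_{\rm ER}(n,p)$ in the model of Section 2. For feasible parameters, the scheme uses at most $\lambda np/2$ measurements, runs in polynomial time, and has $\varepsilon_{\rm T}\to0$. With probability $1-o(1)$ it also estimates every entry of $\mathbf Y$ within $n^{-\Omega(1)}$.*

The proofs are in Appendices C–E.

## 4 Applications of Theorems 3.1 and 3.2

### 4.1 Erdős–Rényi $(n,p)$ Model

**Corollary 4.1.** *For $\mathcal G_{\rm ER}(n,p)$ in the model of Section 2:*

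*(a) For every $\gamma>0$,*
$$\frac1{1-e^{-\gamma}}\le\lambda^*\le\frac1{1-e^{-\gamma/2}}.$$

*(b) For every $\gamma\ge16$,*
$$e^{-\gamma}\le\lambda^*-1\le2e^{-\gamma+2\sqrt\gamma}.$$

*(c) $\gamma\lambda^*\to1$ as $\gamma\to0$.*

*All three statements remain true if decoders must run in polynomial time.*

**Proof.** The lower bounds follow from Theorem 3.1. For (c), take $L=1$. Then (3) reads $(1+\zeta)/\gamma+C_\zeta\le\lambda-\zeta$. Let $\gamma\to0$ and then $\zeta\to0$.

For (a) and (b), choose $\kappa\in[0,1)$ and set

$$\rho=\frac{1-\kappa}{1+2\zeta},\qquad q=e^{-\rho g},\qquad w=q^L,\qquad f_a=\frac{(1-q)q^a}{1-w}.$$

For large $L$ we have $gC_\zeta\le\zeta$. Since $1-q\le\rho g$, this gives $c_a\le(1-\kappa)q^a/(1-w)$. Hence, for $0\le a<L$,

$$\sum_{a'<a}f_{a'}+c_a\le1+\delta_a,\qquad\text{where }\ \delta_a=\frac{w-\kappa q^a}{1-w}. \tag{4}$$

For other integers $a$, the left side is at most $1$.

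For (a), take $\kappa=0$ and all shares equal to $1/2$. The left side of (3) is at most $1/(1-w)$. Letting $L\to\infty$ and then $\zeta\to0$ gives $w\to e^{-\gamma/2}$.

For (b), we move load away from the nodes whose current cell is among the last ones. Take $\kappa=\gamma^{-1/2}$ and $\Delta=\lceil1/(\kappa(1-q))\rceil$. Then

$$\sum_{j=1}^\Delta(q^j-\kappa)\le0. \tag{5}$$

In particular $q^\Delta\le\kappa$, so $\delta_a\le0$ for $a<L-\Delta$. As $L\to\infty$ and then $\zeta\to0$,

$$w\to e^{-(\gamma-\sqrt\gamma)/2},\qquad q^{L-\Delta}\to e^{-(\gamma-3\sqrt\gamma)/2},\qquad q^{2L-\Delta}\to e^{-\gamma+2\sqrt\gamma}.$$

For $\gamma\ge16$ we may therefore assume that $w\le0.01$ and $q^{L-\Delta}/(1-w)\le1/4$. The set of levels $I=\{a:0\le a<L-\Delta\}$ then has mass $F=\sum_{a\in I}f_a\ge3/4$.

Fix $\tau$. Put $x_b=\delta_{\tau-b}$ if $L-\Delta\le\tau-b<L$, and $x_b=0$ otherwise. Then $|x_b|\le1/4$, so

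$$\phi_\tau(b,a)=\frac12-\frac{x_b\mathbf 1_I(a)-x_a\mathbf 1_I(b)}{2F}$$

are valid shares. The correction vanishes unless $a+b<\tau$. With $\bar x=\sum_bf_bx_b$, we obtain

$$2\sum_{a<\tau-b}f_a\phi_\tau(b,a)=\sum_{a<\tau-b}f_a-x_b+\mathbf 1_I(b)\frac{\bar x}{F}.$$

By (4), the left side of (3) is at most $1+\max(\bar x,0)/F$. Moreover,

$$\bar x=\frac{(1-q)q^\tau}{(1-w)^2}\sum_a\,(q^{L-a}-\kappa),$$

where $a$ ranges over $[L-\Delta,L-1]\cap[\tau-L+1,\tau]$.

If $\tau<2L-\Delta$, this range is an initial segment of $[L-\Delta,L-1]$. The terms increase with $a$, so (5) gives $\bar x\le0$. Otherwise $\bar x\le q^{2L-\Delta}/(1-w)^2$. Since $F(1-w)^2>1/2$, part (b) follows. ∎

**Remark 2.** The decoder may add noise, and $n^{-5/2}\le p^{5/2}$. Thus (a) with $\gamma=5/2$ shows that $0.71\,np$ designed measurements suffice at every noise level below $n^{-5/2}$.

### 4.2 A Model with High-Degree Nodes

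Let $\mathcal H$ be a known set of $\lfloor n/\ln n\rfloor$ nodes. Let $\mathcal P$ consist of the pairs with exactly one endpoint in $\mathcal H$.

**Corollary 4.2.** *For this instance of the model of Section 2, $\lambda^*=1/(1-e^{-\gamma})$ for every $\gamma>0$. Every larger $\lambda$ is achievable in polynomial time.*

**Proof.** Theorem 3.1 gives the lower bound. For the upper bound, build the design on $\mathcal H$ alone, with the following changes:

- take $M=\lfloor p|\mathcal H|/\ln^6n\rfloor$, $t=p|\mathcal H|/M$ and $r=\lfloor\lambda t\rfloor$, so that $m\le(\lambda+o(1))k/n$;
- take $g=\gamma/L$ and the profile above with $\kappa=0$;
- in Appendix C, make each node its own class and take $\theta=1+\eta$.

Each locator now has at most $c_at$ rows, and by Lemma 3 it decodes a column on its own.

Decode each column $i\notin\mathcal H$ in each block, level by level. At level $a$, fit by least squares the weights of the neighbors already found, together with a free vector for the cell of level $a$. By (4), there are at most $(1+o(1))t/(1-w)$ unknowns.

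The system matrix is a standard Gaussian matrix with $r$ rows, multiplied by an independent matrix whose singular values are at least $1-\xi$. If $\lambda>1/(1-w)$, fact (F1) of Appendix A shows that its smallest singular value is at least one w.o.p.

Later levels and noise contribute at most $\tilde O(1)p^{g(a+1)}$, while the current level has scale $p^{ga}$. Lemma 3 therefore recovers the current cell. Finally, $w=e^{-\gamma/(1+2\zeta)}\to e^{-\gamma}$ as $\zeta\to0$. ∎

## Appendix A: Standard Tools

**(F1) Gaussian matrices [11].** Let $\Gamma$ be an $r\times d$ standard Gaussian matrix. If $d\le r$, its singular values lie in $\sqrt r\pm(\sqrt d+u)$ with probability at least $1-2e^{-u^2/2}$. For a set $\mathcal T$ of unit vectors, Gordon's theorem gives

$$\inf_{y\in\mathcal T}\|\Gamma y\|\ge\sqrt{r-1}-\mathrm{wid}(\mathcal T)-u$$

with probability at least $1-e^{-u^2/2}$. Here $\mathrm{wid}(\mathcal T)=\mathbb E\sup_{y\in\mathcal T}\langle h,y\rangle$ for a standard Gaussian vector $h$.

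**(F2) Stable $\ell_1$ recovery [11].** A normalized Gaussian matrix with at most $n$ columns and $r\ge Cs\ln n$ rows has the following property with probability $1-e^{-\Omega(r)}$. For every $s$-sparse vector and every perturbation of norm at most $\nu$, $\ell_1$-minimization with tolerance $\nu$ has Euclidean error $O(\nu)$.

**(F3) Matrix Chernoff bound [12].** Suppose independent positive semidefinite $d\times d$ matrices have norm at most $b$, and their sum has mean at least $c\mathbf I$. Then the sum is at least $(c/2)\mathbf I$ with probability at least $1-de^{-c/(8b)}$.

**(F4) Hypercontractivity [13].** For independent uniform signs and $u\ge2$, the $L^u$ norm of $\sum_{i<j}h_{ij}\chi_i\chi_j$ is at most $(u-1)\|h\|_2$. Taking $u=\ln n$, the sum has magnitude at most $\|h\|_2\ln^2n$ w.o.p.

## Appendix B: Proof of Theorem 3.1

All estimates below are uniform in $\mathbf B$, so we condition on it. Put $R=mn$. We may assume $R\le k/(1-e^{-\gamma})$, since otherwise there is nothing to prove.

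Set the diagonal to zero and draw the weights $W_e$ independently and uniformly from $[-1,-\beta]\cup[\beta,1]$. It suffices to bound the error probability $\varepsilon$ under this prior. If $S$ is the edge set, then

$$\mathbf A=\sum_{e\in S}W_ev_e+\mathbf Z\in\mathbb R^R,$$

where $\|v_{ij}\|^2=\|B_i\|^2+\|B_j\|^2\le n$. The power constraint also gives

$$\mathbb E\sum_{e\in S}\|v_e\|^2\le pn^2\le k\ln^2n. \tag{6}$$

**Step 1: Ordering the edges.** Run Gram–Schmidt with pivoting on $S$. That is, let $e_j$ be the remaining edge whose vector is farthest from the span of $v_{e_1},\dots,v_{e_{j-1}}$, with ties broken by a fixed order. Let $d_j$ be this distance, and put $d_j=0$ once $S$ is exhausted. Let $u_1,\dots,u_R$ be the resulting orthonormal basis, completed by a fixed rule when $d_j=0$. Define

$$\delta_j=\max(d_j,\sigma),\qquad y_j=\mathbb E\ln(\delta_j/\sigma),\qquad \Psi_j=\sum_{l=j+1}^R(y_j-y_l).$$

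The $y_j$ are non-negative and non-increasing, so $\Psi_j\ge0$.

Let $\mathcal F_j$ record the first $j$ pivots. Its value says exactly that these pairs are present, and that all pairs which would have been preferred to them are absent. Given $\mathcal F_j$, the rest of $S$ is thus a Bernoulli($p$) subset of a determined set, which is empty if $S$ has been exhausted. The binary entropy of $p$ is at least $p\Lambda$. Hence

$$\mathbb H(S\mid\mathcal F_j)\ge\Lambda\,\mathbb E(|S|-j)_+\ge\Lambda(k-j). \tag{7}$$

**Step 2: Fano's inequality.** We have $\ln(1/\mathbb P(S))=|S|\Lambda+O(k)$ and $\operatorname{Var}|S|\le k$. Condition on whether an error occurs and apply Gibbs' inequality. This gives

$$\mathbb H(S\mid\mathbf A)\le\ln2+\mathbb E\big[\mathbf 1_{\rm error}\ln(1/\mathbb P(S))\big]\le(\varepsilon+o(1))k\Lambda. \tag{8}$$

**Step 3: The information left after $j$ pivots.** Use the coordinates $A_l=\langle\mathbf A,u_l\rangle$, and apply the chain rule from $l=R$ down to $1$. The coordinates after $l$ involve neither $W_{e_l}$ nor the $l$-th noise coordinate $Z_l$. Conditioning on all other weights and noise coordinates leaves $d_lW_{e_l}+Z_l$, whose entropy is at least $\ln\delta_l-O(1)$. Therefore

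$$\mathbb H(\mathbf A\mid S)\ge\sum_{l\le R}\mathbb E\ln\delta_l-O(R). \tag{9}$$

For an upper bound, fix $j\le R$. Complete $u_1,\dots,u_j$ to an orthonormal basis $(u'_l)$ determined by $\mathcal F_j$, and put $\delta'_l=\delta_{\min(l,j)}$. Partition the indices into at most $Q=O(\ln n)$ intervals, on each of which $\delta'_l$ varies by a factor of at most two. We can do this so that every interval starts at an index $i\le j$.

By the pivot rule, every $e\in S$ satisfies $\sum_{l\ge i}\langle v_e,u'_l\rangle^2\le d_i^2$ for $i\le j$. Hence $\sum_l\langle v_e,u'_l\rangle^2/\delta_l'^2\le4Q$. The weights are independent and centered, so

$$\mathbb E\sum_l\langle\mathbf A,u'_l\rangle^2/\delta_l'^2\le4Qk+R.$$

Apply Gibbs' inequality against independent Gaussians with variances $Q\delta_l'^2$:

$$\mathbb H(\mathbf A\mid\mathcal F_j)\le\sum_l\mathbb E\ln\delta'_l+O(k\ln\ln n).$$

Subtracting (9) shows that $\mathbb I(S;\mathbf A\mid\mathcal F_j)\le\Psi_j+o(k\Lambda)$. Together with (7) and (8), this yields an integer $k'=(1-\varepsilon-o(1))k$ such that

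$$\Psi_j\ge\Lambda(k'-j)_+\qquad(1\le j\le R). \tag{10}$$

Since $\Psi_R=0$, we have $k'\le R$.

**Step 4: Summation.** Let $j_0=\lceil k/\ln n\rceil$. If $k'\le j_0$, then $\varepsilon=1-o(1)$ and we are done. Otherwise, the identity $\Psi_j-\Psi_{j+1}=(R-j)(y_j-y_{j+1})$ gives

$$y_{j_0}\ge\sum_{j=j_0}^{R-1}\frac{\Psi_j-\Psi_{j+1}}{R-j}.$$

As $1/(R-j)$ increases and $\Psi_R=0$, the right side is a non-negative combination of $\Psi_{j_0},\dots,\Psi_{R-1}$. We may therefore substitute (10):

$$y_{j_0}\ge\Lambda\sum_{j=j_0}^{k'-1}\frac1{R-j}\ge\Lambda\ln\frac{R-j_0+1}{R-k'+1}.$$

On the other hand, $j_0d_{j_0}^2\le\sum_{e\in S}\|v_e\|^2$. By (6) and Jensen's inequality, $y_{j_0}\le(\gamma+o(1))\Lambda$. Thus $k'\le(1-e^{-\gamma})R+o(k)$, as claimed. ∎

## Appendix C: Proof of Lemma 1

We begin with a decoder for a single vector.

**Lemma 3.** *Fix $\theta,g',\eta>0$. Let $N\le\min(n,p^{-\theta})$ and $s=\Theta(\ln^6n)$. There is a random matrix $\Gamma$ with $N$ columns, at most $(1+\eta)(1+\theta/g')s$ rows, and entries bounded by $\ln n$ w.o.p., which has the following property. For each fixed $s$-sparse $z$, with probability at least $1-n^{-4}$, a polynomial-time decoder given $\nu$ and $\Gamma z+e$ finds $z$ within $p^{-g'}\nu$, simultaneously for all $\nu>0$ and $\|e\|_\infty\le\nu$.*

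**Proof.** Choose a small constant $\delta$ and then a large integer $c$. Put $s_j=\delta^{2j}s$, and let $Q=O(\ln\ln n)$ be the first index with $s_Q\le\ln^4n$. Set $g_0=(1-2\delta)g'$, and $g_j=\delta2^{-j}g'$ for $j\ge1$.

*Construction.* In round $j<Q$, hash the coordinates independently and uniformly into $\lceil(1+\delta)s_j/c\rceil$ buckets. Measure each bucket with

$$r_j=c+\lceil(1+\delta)c\theta/g_j\rceil$$

standard Gaussian rows. Append $O(\ln^5n)$ rows satisfying (F2) for sparsity $\ln^4n$.

Round zero uses $(1+O(\delta))(1+\theta/g')s$ rows. The later rounds together use $O(\delta)(1+\theta/g')s$ rows. These implied constants are absolute, so the row bound holds for small $\delta$.

*Bucket loads.* Let $J_0=\operatorname{supp}z$. Let $J_{j+1}$ consist of the members of $J_j$ whose round-$j$ bucket contains more than $c$ members of $J_j$. If $|J_j|\le s_j$, the Chernoff bound gives $\mathbb E|J_{j+1}|\le s_{j+1}/2$ for large $c$. Changing one hash value changes $|J_{j+1}|$ by at most $c+1$. By the bounded-differences inequality, $|J_{j+1}|\le s_{j+1}$ w.o.p. Also, w.o.p. no round-$j$ bucket contains more than $\ln n$ members of $J_j$.

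*Conditioning.* In an $r_j\times(c+1)$ Gaussian matrix, the distance from one column to the span of the others is at most $x$ with probability at most $x^{r_j-c}$. The smallest singular value is therefore below $p^{g_j}/\sqrt{c+1}$ with probability at most $(c+1)p^{(1+\delta)c\theta}$.

In each bucket, apply this to every subspace spanned by at most $c$ coordinate vectors and one restriction $z_J$, where $J\subseteq J_j$ lies in the bucket. There are at most $n(N+1)^c$ such subspaces. For $c\ge6/(\alpha\delta\theta)$, the total failure probability over all buckets and rounds is $o(n^{-4})$.

*Decoding.* Maintain a set of finished coordinates and a bound $\nu_j\ge\nu$ on the error of their estimates. In round $j$, subtract these estimates. The error vector has $\tilde O(1)$ non-zeros, so each bucket now measures its unfinished part with a perturbation of norm $\tilde O(1)\nu_j$.

Search over all sets of at most $c$ unfinished coordinates in the bucket for a least-squares fit within this tolerance. If one exists, accept it and mark the whole bucket finished. This takes polynomial time.

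A bucket with at most $c$ unfinished non-zeros always has such a fit. By induction, the unfinished support before round $j$ therefore lies in $J_j$. The conditioning bound then shows that every accepted fit is accurate, including one in an overloaded bucket. We may thus take $\nu_{j+1}=\tilde O(1)p^{-g_j}\nu_j$.

After round $Q-1$, recover the remaining coordinates by (F2). The total amplification is $n^{o(1)}p^{-(1-\delta)g'}\le p^{-g'}$. ∎

**Construction of $\Phi_{\mathcal C}$.** Take $\eta$ small in terms of $\zeta$, and put $\theta=(1+\eta)/2$ and $g'=(1-\eta)g$. Split each cell into $N=\lfloor p^{-\theta}\rfloor$ nearly equal *classes*. Stack two matrices.

1. A normalized Gaussian matrix with $\lceil Cf_at\rceil$ rows, where $C$ depends only on $\xi$.
2. The matrix of Lemma 3, with $s=(1+o(1))f_at$, applied to the vector of class sums. Scale it by $1/\tilde O(1)$ so that its norm on any $2f_at$ columns is $o(1)$.

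The row count is as claimed, and (F1) gives (i).

**Crowded classes.** Every class has size at most $h=\tilde O(1)p^{-(1-\eta)/2}$. Thus $h^2p=n^{-\Omega(1)}$ and $Nhp=\tilde O(1)$.

Fix a node $i$ and a cell $\mathcal C$. Call a class $U\subseteq\mathcal C$ with $i\notin U$ *crowded* if $i$ has a neighbor in $U$ and at least two edges join $U$ to the class of $i$. These events are independent over $U$, and each has probability at most $hp\cdot h^2p$. Their expected number is $n^{-\Omega(1)}$, so w.o.p. at most $\ln n$ classes are crowded. Likewise, w.o.p. no class contains more than $\ln n$ neighbors of $i$.

**Matching.** By Lemma 3 and a union bound over nodes and cells, all class sums are recovered within $\tilde O(1)p^{\eta g}$. Say that a node *points to* a class if its estimated sum has magnitude at least $\beta/2$. If $i$ points to $U$, and exactly one $j\in U$ points to the class of $i$, assign $i$'s estimated sum to the entry $(j,i)$. Assign zero to the other entries.

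Suppose $U$ is not crowded and does not contain $i$. If $i$ has no neighbor in $U$, then it does not point to $U$. Otherwise a single edge $ij$ joins the two classes, and the rule finds it. In both cases the assignment on $U$ is accurate.

Each of the remaining classes leaves at most $\ln n+2$ wrong entries, and there are at most $\ln n+1$ such classes. The error in $Y'_{\mathcal C,i}$ is therefore a vector with at most $\ln^4n$ non-zeros, plus a vector of norm $\tilde O(1)p^{\eta g}$. Apply (F2) to the first part of $\Phi_{\mathcal C}$ to correct the sparse vector. This proves (ii). ∎

## Appendix D: Proof of Lemma 2

Fix $\tau$. Let $U_{i,\mathcal W}\mathbf X$ be the projection of $\mathbf B^\circ_{\mathcal W}X_{\mathcal W,i}$ onto the orthogonal complement of the range of $\mathbf O_{\mathcal C}$, where $\mathcal C$ is the current cell of $i$. If there is no current cell, do not project. Let $U$ collect these maps. We show that

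$$\|\mathbf X\|_{\rm F}\le O(\ln n)\,\|U\mathbf X\| \tag{11}$$

for all $\mathbf X$ allowed in Step (a).

This suffices. First, $\|U\mathbf X\|\le\|T_\tau(\mathbf X,z)\|$. Second, $\mathbf X\mapsto\mathbf B^\circ\mathbf X$ has norm $\tilde O(1)$ on matrices supported on $G$ and the diagonal, because each node has $O(t)$ neighbors in each block. Third, by (3) and (F1), each $\mathbf O_{\mathcal C}$ has smallest singular value at least one. Hence $\|z\|\le\tilde O(1)\|T_\tau(\mathbf X,z)\|$ as well.

Generate $G$ by drawing $G^+\sim\mathcal G_{\rm ER}(n,(1+\xi)p)$ and deleting each edge with probability $\pi=\xi/(1+\xi)$. Let $E^+$ be the set of edges of $G^+$ with level less than $\tau$. Until the end of Step 4, the off-diagonal support of $\mathbf X$ may be all of $E^+$.

**Step 1: From shares to weights.** We put the shares in Bradley–Terry form. The smooth function

$$\sum_{a+b<\tau}f_af_b\big[\ln(e^{u_a}+e^{u_b})-\phi_\tau(b,a)u_b-\phi_\tau(a,b)u_a\big]$$

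is non-negative, so it has points with arbitrarily small gradient. Writing $\omega_a=e^{u_a}$ at such a point gives positive constants with

$$\sum_{a<\tau-b}f_a\frac{\omega_b}{\omega_a+\omega_b}\le S_b+\xi,\qquad\text{where }\ S_b=\sum_{a<\tau-b}f_a\phi_\tau(b,a)\le1. \tag{12}$$

For a node $j$, abbreviate $\omega_{\ell(j)}$ to $\omega_j$.

**Step 2: A local inequality.** Fix a node $i$ of level $b$ and a block $\mathcal W$. Let $\mathcal N$ be the allowed support of $x=X_{\mathcal W,i}$. We claim that w.o.p., for all such $x$ and all $J\subseteq\mathcal N$ with $|J|\le\ln n$,

$$\omega_i\|x_J\|^2\le\frac1{1+\xi}\sum_{j\in\mathcal N\setminus J}\omega_jx_j^2+\omega_i\|U_{i,\mathcal W}\mathbf X\|^2. \tag{13}$$

Put $\omega'=(1+\xi)\omega_i$. Only vectors in the cone

$$\mathcal K=\Big\{x:\sum_{j\notin J}\omega_jx_j^2\le\omega'\|x_J\|^2\Big\}$$

need attention. A unit vector in $\mathcal K$ satisfies $\sum_{j\notin J}(1+\omega_j/\omega')x_j^2\le1$. By Cauchy–Schwarz, for any vector $h$,

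$$\langle h,x\rangle\le\|h_J\|+\Big(\sum_{j\in\mathcal N}h_j^2\frac{\omega'}{\omega'+\omega_j}\Big)^{1/2}.$$

Let $\Phi$ be the block-diagonal matrix of the locators in $\mathcal W$, restricted to the columns in $\mathcal N$. Its singular values lie in $[1-\xi,1+\xi]$. Apply the last inequality with $h$ equal to $\Phi^\top$ times a standard Gaussian vector. By (12) and the degree bounds in $G^+$, the set $\mathcal T=\{\Phi x/\|\Phi x\|:0\ne x\in\mathcal K\}$ satisfies

$$\mathrm{wid}(\mathcal T)^2\le\frac{(1+\xi)^4}{(1-\xi)^2}(S_b+\xi)t+o(t)\le(S_b+9\xi)t.$$

The set $\mathcal N$ avoids the current cell, so the projection is independent of the Gaussian matrices that multiply $\Phi x$. By (3), its rank is at least $(S_b+50\xi)t-1$. Gordon's theorem (F1) gives $\|U_{i,\mathcal W}\mathbf X\|\ge\|x\|$ on $\mathcal K$, except with probability $e^{-\Omega(t)}$. A union bound over $i$, $\mathcal W$ and $J$ proves (13).

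**Step 3: Propagation.** Fix $e\in E^+$. Consider the edges of $E^+$ between the blocks containing its two endpoints. These blocks may coincide. Explore this graph breadth-first from one endpoint of $e$, to depth $H=\lceil(\ln\ln n)^2\rceil$.

The explored ball has $n^{o(1)}$ nodes. Given the search tree, the unexamined pairs inside it are independent and each is an edge with probability at most $2p$. Hence w.o.p. the ball contains at most $\ln n-2$ non-tree edges.

Let $F_d$ be the sum of $\omega_jX_{ij}^2$ over the edges with $i$ at depth $d$ and $j$ at depth $d+1$. At each node of depth $d\in[1,H]$, apply (13). Take $J$ to consist of its neighbors of depth at most $d$, together with the node itself if it lies in $\mathcal N$. Summing gives

$$F_{d-1}\le\frac{F_d}{1+\xi}+C\sum_{i\text{ at depth }d}\|U_{i,\mathcal W}\mathbf X\|^2,$$

where $\mathcal W$ is the block containing the neighbors of $i$. At the root, take $J$ to consist of the other endpoint of $e$, again with the root itself if it lies in $\mathcal N$. Iterating yields

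$$X_e^2\le\mathcal Q(\mathbf X):=C(1+\xi)^{-H}\|\mathbf X\|_{\rm F}^2+C\|U\mathbf X\|^2\qquad(e\in E^+). \tag{14}$$

**Step 4: Deleting edges.** Condition on $G^+$ and $\mathbf B^\circ$. Use the positive definite form

$$\mathcal R(\mathbf X)=\sum_{e\in E^+}X_e^2+(\ln^2n)\,\mathcal Q(\mathbf X)$$

as the squared norm. By (14), each of the independent forms $\mathbf 1\{e\text{ deleted}\}X_e^2$ has operator norm at most $1/\ln^2n$. Split $(\ln^2n)\mathcal Q$ into $\lceil\ln^2n\rceil$ equal deterministic forms, which obey the same bound.

The sum of all these forms has mean at least $\pi\mathcal R$. By (F3), w.o.p.

$$\sum_{e\text{ deleted}}X_e^2+(\ln^2n)\,\mathcal Q(\mathbf X)\ge\frac\pi2\,\mathcal R(\mathbf X)\qquad\text{for all }\mathbf X.$$

If the off-diagonal support of $\mathbf X$ lies in $G$, the first sum vanishes. Then $\sum_eX_e^2\le O(\ln^2n)\mathcal Q(\mathbf X)$. The diagonal entries are controlled by (13) with $J=\{i\}$. Therefore

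$$\|\mathbf X\|_{\rm F}^2\le O(\ln^2n)\big((1+\xi)^{-H}\|\mathbf X\|_{\rm F}^2+\|U\mathbf X\|^2\big).$$

Since $(1+\xi)^{-H}\ln^2n\to0$, this proves (11). ∎

## Appendix E: Proof of Theorem 3.2

Let $\mathbf Y\in\mathsf Y(G)$ be any function of $G$, and put $Y'_{ij}=\chi_i\chi_jY_{ij}$. Then $\mathbf Y'\in\mathsf Y(G)$, and it is independent of the locators.

Consider Step (a) at stage $\tau$, run with the true edges of level less than $\tau$. Let $\mathbf X^*$ be the restriction of $\tilde{\mathbf Y}$ to the allowed support. Let $\tilde{\mathbf Y}^{>}$ be its restriction to the edges of level greater than $\tau$. Put $z^*_{i,\mathcal C}=p^{g\tau}\Phi_{\mathcal C}Y'_{\mathcal C,i}$. By (2),

$$\tilde{\mathbf A}=T_\tau(\mathbf X^*,z^*)+\mathbf B^\circ\tilde{\mathbf Y}^{>}+(\ln^4n)\mathbf Z\mathbf D.$$

By Lemma 2, each coordinate of the least-squares error has the form

$$\langle u,\mathbf B^\circ\tilde{\mathbf Y}^{>}\rangle+(\ln^4n)\langle u,\mathbf Z\mathbf D\rangle,$$

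where $\|u\|=\tilde O(1)$ and $u$ depends only on $G$ and $\mathbf B^\circ$.

Condition on $G$ and $\mathbf B^\circ$. The map $\mathbf X\mapsto\mathbf B^\circ\mathbf X$ has norm $\tilde O(1)$ on matrices supported on $G$. The first term is therefore a sum $\sum_{i<j}h_{ij}\chi_i\chi_j$ with $\|h\|_2\le\tilde O(1)p^{g(\tau+1)}$. By (F4), its magnitude is at most $\tilde O(1)p^{g(\tau+1)}$ w.o.p.

The second term is Gaussian with standard deviation at most $\tilde O(1)\sigma$, and $\sigma=p^{g(2L-1)}\le p^{g(\tau+1)}$. It therefore obeys the same bound w.o.p.

Thus, simultaneously for all stages, Step (b) receives the vectors required by Lemma 1(ii), with entrywise perturbations at most $\tilde O(1)p^g$. It recovers all entries of $\mathbf Y'$ of level $\tau$ within $n^{-\Omega(1)}$, and Step (c) finds exactly the edges of that level.

By induction on $\tau$, the actual scheme coincides with the one just analyzed. Removing the known signs gives the estimate of $\mathbf Y$. There are $2L-1$ stages, and each takes polynomial time. ∎
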